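# When Does Strong Convexity of the Sum Suffice for FISTA?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid nested alternating minimization scheme of Gur, Sabach and Shtern calls FISTA whenever a subproblem $\varphi+g$ is strongly convex, whereas the theory of FISTA requires each of $\varphi$ and $g$ to be convex. We determine what the weaker condition guarantees. Fix a $C^3$ function $\varphi$ of at least two variables with $L$-Lipschitz gradient, and any step-size below $1/L$. We prove that FISTA solves every strongly convex problem $\varphi+g$ if and only if $\varphi$ is quadratic. Over all $\sigma$-strongly convex sums, the critical step-size is $\sigma/L^2$, up to a factor $1+\sigma/L$. The best linear rate attainable with a constant step-size and convergent momentum coefficients is $1-\Theta((\sigma/L)^{2/3})$. Finally, we show that the hybrid scheme can stall at a non-critical point, and we give a step-size rule that restores its global convergence.

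**Keywords** FISTA · Non-convex splitting · Nested algorithms · Periodic orbits · Lower bounds

**Mathematics Subject Classification** 90C25 · 90C26 · 90C30 · 65K05

## 1 Introduction

Nested alternating minimization (NAM) [7] treats a block-structured non-convex problem by running several iterations of an inner method on each block in turn. Gur, Sabach and Shtern [8] proved that the inner method may be FISTA [2]. They assume that each subproblem $\Psi=\varphi+g$ is strongly convex, and also that its smooth term $\varphi$ and its proximal term $g$ are convex.

For more general problems they proposed a hybrid scheme, H-NAM, which tests each subproblem and calls FISTA if $\Psi$ is strongly convex. The test inspects only the sum, and their model allows both terms to be non-convex. This raises the question studied here: *for which smooth terms, and for which parameters, does strong convexity of the sum make FISTA converge?*

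The closest results we know assume that $\varphi$ is $\mu_1$-convex and $g$ is $\mu_2$-convex, where $\mu_1+\mu_2\ge0$ and one modulus may be negative. Bayram [1] analyzed the proximal gradient method in such a setting, and Ushiyama [11] obtained accelerated rates. As noted in [11], moving a multiple of $\|\cdot\|^2$ between the terms then makes both convex. This is impossible in general, because the curvature of one term may compensate the other differently at different points. For convex $g$ and non-convex $\varphi$, Wen, Chen and Pong [12] keep the momentum coefficients bounded away from one, which excludes FISTA. Numerical evidence that inertia can fail in Bregman geometries appears in [4].

### 1.1 Our Contribution

Let $\nabla\varphi$ be $L$-Lipschitz, let $\Psi$ be $\sigma$-strongly convex, and put $\kappa=L/\sigma$.

- **A characterization of quadratics.** In dimension at least two, the test is sound for a given $C^3$ function $\varphi$ exactly when $\varphi$ is quadratic. For every other $\varphi$ and every step-size below $1/L$, some strongly convex sum traps FISTA in a periodic orbit (Theorem 3.1).
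- **The critical step-size.** For $\kappa\ge10$, FISTA converges for all splittings at step-sizes below $\sigma/L^2$. It can fail at every step-size between $(1+1/\kappa)\sigma/L^2$ and $1/L$ (Theorem 3.2).
- **Partial acceleration.** Optimal tuning of the step-size and momentum gives the rate $1-\Theta(\kappa^{-2/3})$. The lower bound persists if either one of the two terms is required to be convex (Theorem 3.3).
- **Consequences for H-NAM.** The scheme can converge to a non-critical point of $\frac12(z^2+u^2)$ (Theorem 4.1). Dividing the step-size by the square root of the number of inner iterations gives a globally convergent scheme with the same test (Theorem 3.4).

Several of our tools are borrowed. The upper bounds adapt the potential function of [2], treating the error relatively as in [9]. For quadratic $\varphi$ they amount to Güler's accelerated proximal point method [6] in another metric. We build functions from prescribed iterates by interpolation, following [10]. Orbits on roots of unity, and the alternative between cycling and slow convergence on a quadratic, come from the work of Goujaud, Taylor and Dieuleveut on the heavy-ball method [5]. The main new steps are the construction of an orbit for an arbitrary *prescribed* non-quadratic $\varphi$, and two ways of reaching an orbit from zero initial momentum.

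Section 2 fixes the setting, Section 3 contains the convergence analysis, and Section 4 gives the example for H-NAM. Section 5 concludes, and the technical proofs are in the appendix.

## 2 The Hybrid NAM Scheme with FISTA

The model of [8] is

$$\min_{z,u}\ F(z,u)\equiv G(z,u)+\sum_{i=1}^p g_i(z_i)+g_0(u).\tag{P}$$

Here $F$ is bounded below, $G$ is $C^1$, and each $g_i$ is proper and lower semi-continuous. Set

$$\varphi_i^k=G(z_1^{k+1},\dots,z_{i-1}^{k+1},\,\cdot\,,z_{i+1}^k,\dots,z_p^k,u^{k+1}),\qquad \Psi_i^k=\varphi_i^k+g_i,$$

and assume that $\nabla\varphi_i^k$ is $L_i^k$-Lipschitz. For fixed integers $s,r\ge1$, the number of inner iterations is

$$j^k=s+2^{\lfloor k/r\rfloor}-1.\tag{1}$$

> **Algorithm 1** (H-NAM [8]). Fix $\underline\sigma>0$. For $k\ge0$:
> 1. Choose $u^{k+1}\in\operatorname{argmin}F(z^k,\cdot)$. Then perform step 2 or 3 for $i=1,\dots,p$.
> 2. If $\Psi_i^k$ is $\underline\sigma$-strongly convex, obtain $z_i^{k+1}$ from $z_i^k$ by $j^k$ FISTA iterations with step-size $1/L_i^k$.
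> 3. Otherwise, obtain $z_i^{k+1}$ by a sufficient decrease method.

We now isolate one subproblem. Let $\mathcal P(L,\sigma)$ be the class of pairs $(\varphi,g)$ on some $\mathbb R^n$ such that $\nabla\varphi$ is $L$-Lipschitz and $\Psi=\varphi+g$ is proper, lower semi-continuous and $\sigma$-strongly convex, with $\sigma>0$. The minimizer of $\Psi$ is $x_*$. Given a step-size $\eta>0$ and coefficients $\beta_j\in[0,1]$, we study

$$x_{-1}=x_0,\qquad y_j=x_j+\beta_j(x_j-x_{j-1}),\qquad x_{j+1}=T(y_j),\tag{2}$$

where $T(y)=\operatorname{prox}_{\eta g}(y-\eta\nabla\varphi(y))$. We write $\Delta_j=\Psi(x_j)-\Psi(x_*)$.

FISTA is the case $\beta_0=0$ and $\beta_j=(t_{j-1}-1)/t_j$, where $t_0=1$ and $t_j=(1+\sqrt{1+4t_{j-1}^2})/2$. Since $\frac12\le t_j-t_{j-1}\le1$, we have

$$t_{j-1}\ge\tfrac{j+1}2,\qquad\beta_1=0,\qquad\tfrac15\le\beta_j<1\ \ (j\ge2),\qquad\beta_j\to1.$$

Put $h=\frac1{2\eta}\|\cdot\|^2-\varphi$. This function is convex when $\eta\le1/L$, and it is convex in every case considered below. The point $T(y)$ minimizes $\Psi+h-\langle\nabla h(y),\cdot\rangle$. Hence it exists, is unique, and satisfies

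$$x=T(y)\iff\nabla h(y)-\nabla h(x)\in\partial\Psi(x).\tag{3}$$

Our examples specify $\varphi$ and $\Psi$, with $g=\Psi-\varphi$ understood.

**Remark 2.1** Theorem 3.1 of [8] assumes convexity of both terms (Assumption 2(a) there), and nothing below contradicts it. The extension to H-NAM is stated in [8, Section 3.2] with the proof omitted. Our results show that the test in step 2 cannot replace that assumption.

## 3 Convergence Analysis

We first fix $\varphi$ and let $g$ vary. We then study the whole class $\mathcal P(L,\sigma)$, and finally return to Problem (P).

### 3.1 A Fixed Smooth Term

Our main result is the following.

**Theorem 3.1** *Let $n\ge2$, let $\varphi\in C^3(\mathbb R^n)$ have an $L$-Lipschitz gradient, and let $0<\eta<1/L$. The following statements about FISTA are equivalent.*

*(a) $\varphi$ is a polynomial of degree at most two.*

*(b) For every $g$ with $(\varphi,g)\in\bigcup_{\sigma>0}\mathcal P(L,\sigma)$, every $x_0$ and every $j\ge1$,*
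$$\Delta_j\le\frac{4\|x_0-x_*\|^2}{\eta(j+1)^2}.$$

*(c) For every such $g$ and every $x_0$, we have $\inf_j\Delta_j=0$.*

*If (a) fails, then $\Psi$ can be chosen as a maximum of finitely many strongly convex quadratics such that, for a non-empty open set of starting points, the iterates are eventually periodic and $\inf_j\Delta_j>0$.*

The proof uses an elementary form of interpolation. Call a finite family of triples $(c,w,f)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ *$\sigma$-strict* if every ordered pair of members satisfies $f'=f$ when $c'=c$, and

$$f'>f+\langle w,c'-c\rangle+\tfrac\sigma2\|c'-c\|^2\quad\text{when }c'\ne c.\tag{4}$$

For such a family, the function

$$\Psi(x)=\max_{(c,w,f)}\left\{f+\langle w,x-c\rangle+\tfrac\sigma2\|x-c\|^2\right\}\tag{5}$$

is $\sigma$-strongly convex, with $\Psi(c)=f$ and $w\in\partial\Psi(c)$ for every member.

A $0$-strict family is $\sigma$-strict for small $\sigma>0$. Strictness also survives *thickening* a triple, by which we mean replacing it with the $2n$ triples $(c,w\pm\varepsilon\mathbf e_i,f)$ for small $\varepsilon>0$, where the $\mathbf e_i$ are the coordinate vectors. After thickening, $w$ is interior to $\partial\Psi(c)$.

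The next proposition supplies a periodic orbit for the limiting momentum $\beta=1$. It is proved in Appendix B.

**Proposition 3.1** *In the setting of Theorem 3.1, suppose that $D^3\varphi(0)\ne0$. Then there are $N\ge3$, distinct non-zero points $c_l$ and numbers $f_l$, $l\in\mathbb Z/N\mathbb Z$, such that, with*

$$w_l=\nabla h(2c_{l-1}-c_{l-2})-\nabla h(c_l),$$

*the triples $(c_l,w_l,f_l)$ together with $(0,0,0)$ form a $0$-strict family.*

**Proof of Theorem 3.1** Lemma A.2 gives (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails. After a translation, $D^3\varphi(0)\ne0$.

Take the family of Proposition 3.1, labelled so that $c_1$ has the largest norm. Thicken each $(c_l,w_l,f_l)$ and call the resulting family $\mathcal F$. The convex hull $W_l$ of the vectors attached to $c_l$ is a neighborhood of $w_l$. Since $\beta_j\to1$, there is $K\ge2$ with

$$\nabla h\big(c_{l-1}+\beta_j(c_{l-1}-c_{l-2})\big)-\nabla h(c_l)\in W_l\quad\text{for all }l\text{ and all }j\ge K.\tag{6}$$

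We will enlarge $\mathcal F$ so that FISTA travels along a line for $K$ steps and then visits $c_0$ and $c_1$. Let $R$ be a large parameter. All asymptotic notation refers to $R\to\infty$ with $\mathcal F$ and $K$ fixed.

*Step 1: the entry into the orbit.* Put $\mu=1/\eta-L$ and $\Lambda=1/\eta+L$. The map $\nabla h$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz, hence bijective. Set $\hat y=2c_{-1}-c_{-2}$, and define $y^\dagger$ and $v$ by

$$\nabla h(y^\dagger)-\nabla h(c_1)=Rc_1,\qquad y^\dagger=c_0+\beta_{K+1}(c_0-\hat y-v).$$

Then $y^\dagger-c_1=-\beta_{K+1}v+O(1)$, so $\|v\|=\Theta(R)$. Monotonicity gives $\langle c_1,y^\dagger-c_1\rangle\ge0$, and therefore

$$\langle c_1,v\rangle\le O(1).\tag{7}$$

*Step 2: the approach along a line.* For $1\le j\le K$, define scalars by

$$a_j=a_0\Big(\frac{\mu}{2\Lambda}\Big)^j,\quad d_0=0,\quad d_j=\beta_{j-1}d_{j-1}+a_j,\quad\xi_K=1,\quad\xi_{j-1}=\xi_j+d_j,$$

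where $a_0>0$ is chosen so that $\beta_Kd_K=1$. None of them depends on $R$. Put $x_j=\hat y+\xi_jv$ for $0\le j\le K$. The extrapolated points in (2) then satisfy $y_{j-1}-x_j=a_jv$ and $y_K=\hat y$.

Let $\tilde w_j=\nabla h(y_{j-1})-\nabla h(x_j)$ and $m_j=\langle\tilde w_j,v\rangle$. We have $\|\tilde w_j\|=O(R)$ and $\mu a_j\|v\|^2\le m_j\le\Lambda a_j\|v\|^2$. Consequently $m_1>\dots>m_K=\Theta(R^2)$. Define

$$\tilde f_K=\tfrac12m_K,\qquad\tilde f_{j-1}=\tilde f_j+\tfrac12(m_{j-1}+m_j)d_j\quad(2\le j\le K).$$

*Step 3: strictness.* Add to $\mathcal F$ the triple $(c_1,Rc_1,f_1)$ and the triples $(x_j,\tilde w_j,\tilde f_j)$, $1\le j\le K$. We check (4) with $\sigma=0$ for large $R$.

- *From $x_j$ to another $x_i$.* The piecewise affine function through the points $(\xi_j,\tilde f_j)$ has slope strictly between $m_j$ and $m_{j-1}$ on $[\xi_j,\xi_{j-1}]$. Hence $\tilde f_i>\tilde f_j+m_j(\xi_i-\xi_j)$, which is (4).
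- *From $x_j$ to a point $c$ of $\mathcal F$.* Since $\tilde f_j\le\tilde f_K+m_j(\xi_j-1)$,
$$\tilde f_j+\langle\tilde w_j,c-x_j\rangle=\tilde f_j-m_j\xi_j+O(R)\le-\tfrac12m_K+O(R)\to-\infty.$$
- *From $\mathcal F$ or $(c_1,Rc_1,f_1)$ to $x_j$.* The right side of (4) is at most $O(R)$, where (7) is used for the added triple. The left side is at least $m_K/2$.
- *From $(c_1,Rc_1,f_1)$ to a point $c\ne c_1$ of $\mathcal F$.* Since $\|c\|\le\|c_1\|$, we have $\langle c_1,c-c_1\rangle<0$. The right side of (4) tends to $-\infty$.

The remaining inequalities already hold in $\mathcal F$.

*Step 4: conclusion.* Fix a large $R$, thicken the triple at $x_1$, and define $\Psi$ by (5) with a small $\sigma>0$. By (3), FISTA started at $x_0$ produces $x_1,\dots,x_K$, then $T(\hat y)=c_0$, and then $T(y^\dagger)=c_1$. By (6) it follows the orbit from then on.

The triple $(0,0,0)$ shows that $x_*=0$. The iterates take finitely many values, all non-zero, so $\inf_j\Delta_j>0$. Finally, $T$ is constant near $x_0$ and $\beta_1=0$, so all nearby starting points give the same $x_1,x_2,\dots$ □

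**Remark 3.1** The theorem applies, for example, to any non-constant logistic regression loss. It also applies to concave $\varphi$, and then $g=\Psi-\varphi$ is strongly convex. Thus convexity of either single term does not prevent the failure.

### 3.2 Step-Sizes and Optimal Tuning

In Theorem 3.1 the modulus $\sigma$ is chosen after the step-size. We now fix $L$ and $\sigma$ first.

**Theorem 3.2** *Let $\kappa\ge10$ and $0<\eta\le1/L$.*

*(i) If $\eta<\sigma/L^2$, then FISTA converges to $x_*$ for every pair in $\mathcal P(L,\sigma)$ and every $x_0$.*

*(ii) If $\eta\ge(1+1/\kappa)\sigma/L^2$, then FISTA fails to converge for some pair in $\mathcal P(L,\sigma)$ on $\mathbb R^3$ and some $x_0$.*

Much longer steps become possible when the momentum is tuned as well.

**Theorem 3.3** *Let $\kappa\ge1$.*

*(i) With $\eta=1/(2L\kappa^{1/3})$ and $\beta_j\equiv(1-\frac12\kappa^{-2/3})^2$, every pair in $\mathcal P(L,\sigma)$ satisfies*
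$$\Delta_j\le\tfrac32\left(1-\tfrac14\kappa^{-2/3}\right)^j\Delta_0.$$

*(ii) For every $\eta>0$ and every convergent sequence $\beta_j\in[0,1]$, there are a pair in $\mathcal P(L,\sigma)$ in dimension at most three, with $g$ convex, and a starting point such that*
$$\limsup_{j\to\infty}\|x_j-x_*\|^{1/j}\ge1-12\kappa^{-2/3}.$$
*If $\eta\le1/L$, one may require instead that $\varphi$ be convex.*

We say that $\varphi$ has *type* $(\alpha,\delta)$ if $\varphi=\frac\alpha2\|\cdot\|^2+\chi$, where $\nabla\chi$ is $\delta$-Lipschitz. We then write

$$m=1/\eta-\alpha,\qquad\rho=\delta/m,$$

and we always have $m\ge\delta>0$, so that $h$ is convex. The types $(0,L)$, $(L/2,L/2)$ and $(-L/2,L/2)$ describe the general, convex and concave functions with $L$-Lipschitz gradient, respectively.

Both negative results rest on the next proposition, proved in Appendix C.

**Proposition 3.2** *Let $\beta_j\to\beta\in(0,1]$, $N\ge3$, $D=2\sin(\pi/N)$ and $b=\sqrt{(1-\beta)^2+\beta D^2}$. Suppose that*

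$$b\le\tfrac13,\qquad1-\beta+\beta D^2\le\rho b,\qquad\sigma<m\beta D^2.\tag{8}$$

*Then there are $\varphi$ of type $(\alpha,\delta)$ and a $\sigma$-strongly convex $\Psi$ on $\mathbb R^3$ for which (2) has a non-convergent trajectory with $\|x_j-x_*\|\ge1$ for all $j$.*

We will use that $D_N=2\sin(\pi/N)$ satisfies $D_N\ge4/N$ and $D_N\ge(1-1/N)D_{N-1}$, and that $0.32<D_{19}<\frac13<D_{18}$.

**Proof of Theorem 3.2** Use the type $(0,L)$, so that $m=1/\eta$ and $\rho=\eta L$.

For (i), Lemma A.1 with $x=x_j$ and $y=y_j$ gives

$$\Delta_{j+1}+\tfrac12\left(\tfrac1\eta+\sigma-\eta L^2\right)\|x_{j+1}-x_j\|^2\le\Delta_j+\tfrac1{2\eta}\|x_j-x_{j-1}\|^2.$$

Summing over $j\ge1$ shows that $x_{j+1}-x_j\to0$. By (3), $\operatorname{dist}(0,\partial\Psi(x_j))\to0$, and strong convexity gives $x_j\to x_*$.

For (ii) we have $\beta=1$, so (8) reads $D\le\min\{\rho,\frac13\}$ and $D^2>\rho/\kappa$. If $\rho\ge\frac13$, take $N=19$. Otherwise take the least $N\ge3$ with $D_N\le\rho$. Then $1/N\le\rho/4$, so $D^2\ge\rho^2(1-\rho/2)$. The function $\rho(1-\rho/2)$ increases on $[0,1]$ and exceeds $1/\kappa$ at $\rho=(1+1/\kappa)/\kappa$. Hence (8) holds. □

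**Proof of Theorem 3.3** (i) We may assume $\Delta_0<\infty$. Put $\theta=\frac12\kappa^{-2/3}\le\frac12$. For the type $(0,L)$ we have $\rho^2=\theta/2$ and $\theta^2/\eta=\sigma/2$. Define

$$v_j=x_{j-1}+\frac{x_j-x_{j-1}}\theta-x_*,\qquad E_j=\Delta_j+\frac\sigma4\|v_j\|^2.$$

The point $x=(1-\theta)x_j+\theta x_*$ satisfies

$$x_{j+1}-x=\theta v_{j+1},\qquad y_j-x=\theta\big[(1-\theta)v_j+\theta(x_j-x_*)\big].$$

Convexity of the squared norm and strong convexity of $\Psi$ give

$$\tfrac1{2\eta}\|y_j-x\|^2\le\tfrac\sigma4(1-\theta)\|v_j\|^2+\tfrac\sigma4\theta\|x_j-x_*\|^2,$$

$$\Psi(x)-\Psi(x_*)\le(1-\theta)\Delta_j-\tfrac\sigma4\theta\|x_j-x_*\|^2.$$

Lemma A.1 now yields $(1-\theta/2)E_{j+1}\le(1-\theta)E_j$, so $E_{j+1}\le(1-\theta/2)E_j$. Since $E_0\le\frac32\Delta_0$, the claim follows.

(ii) We may assume $\kappa^{2/3}>12$. Use the type $(-L/2,L/2)$ to obtain a convex $g$, or the type $(L/2,L/2)$ to obtain a convex $\varphi$. In both cases $\rho\le1$ and $\varepsilon:=\sigma/m=2\rho/\kappa$. Let $\beta=\lim\beta_j$ and $\tau=5\kappa^{-2/3}$.

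*Case 1: $1-\beta\le\rho^2/10$ and $\rho\kappa\ge60$.* The least $N\ge3$ with $D_N\le\rho/4$ has $D\ge\rho/5$. Since $\beta\ge0.9$ and $b\ge\beta D$,

$$b^2\le\tfrac1{100}+\tfrac1{16}<\tfrac19,\qquad\rho b-\beta D^2\ge\beta D(\rho-D)\ge0.135\rho^2,\qquad\beta D^2\ge0.036\rho^2>\varepsilon.$$

So (8) holds, and Proposition 3.2 applies.

In the remaining cases take $\chi=0$ and $\Psi(x)=\frac\sigma2x^2$ on $\mathbb R$. The recursion becomes

$$p_{j+1}=\frac{p_j+\beta_j(p_j-p_{j-1})}{1+\varepsilon}.\tag{9}$$

Its solutions are bounded, because $\sigma p_j^2+m(p_j-p_{j-1})^2$ is non-increasing by the quadratic case of Lemma A.1. By Lemma A.3, it suffices to find a slowly decaying solution of (9) for $j\ge K$, with any $K$ and any initial values.

*Case 2: $1-\beta\le2\tau$.* Choose $K$ with $\beta_j>0$ for $j\ge K$. For two independent solutions, each step multiplies the determinant $p_jp'_{j-1}-p_{j-1}p'_j$ by $\beta_j/(1+\varepsilon)$. So one of them satisfies

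$$\limsup|p_j|^{1/j}\ge\sqrt{\beta/(1+\varepsilon)}\ge1-2\tau-\varepsilon\ge1-12\kappa^{-2/3}.$$

*Case 3: $1-\beta>2\tau$ and Case 1 fails.* Then either $\varepsilon<2\sqrt{10(1-\beta)}/\kappa$ or $\varepsilon<120/\kappa^2<\tau^2$. Since $\tau^3=125/\kappa^2$, each alternative gives

$$\varepsilon<\tfrac12\tau(1-\beta)<\tau(1-\beta-\tau).$$

Hence $\beta_j\tau/(1-\tau)\le\tau-\varepsilon$ for all $j\ge K$, if $K$ is large. Start from $p_{K-1}=p_K=1$. If $p_j\ge(1-\tau)p_{j-1}>0$, then (9) gives

$$p_{j+1}\ge\frac{1-\tau+\varepsilon}{1+\varepsilon}\,p_j\ge(1-\tau)p_j.$$

By induction, $\limsup|p_j|^{1/j}\ge1-\tau$. □

**Remark 3.2** (i) Take $\eta=1/L$, the type $(-L/2,L/2)$ and $N=19$ in Proposition 3.2. This shows that standard FISTA can fail with a strongly convex $g$ already at $\kappa=7$.

(ii) The lower bound concerns iteration (2). It does not apply to methods with additional correction steps, such as the accelerated inexact proximal point methods of [9].

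### 3.3 A Convergent Hybrid NAM Scheme

A nested scheme knows the length $J$ of each inner run in advance. By Lemma A.2, the step-size $1/(L\sqrt J)$ gives

$$\Delta_J\le6L\|x_0-x_*\|^2J^{-3/2}$$

for every splitting, without knowledge of $\sigma$. This is enough to make the test sound.

**Theorem 3.4** *In step 2 of Algorithm 1, use the step-size $1/(L_i^k\sqrt{j^k})$; the step-size $1/L_i^k$ may be kept whenever $\varphi_i^k$ is quadratic. In step 3, take one proximal gradient step of size $1/(2L_i^k)$. Assume that $F$ has the Kurdyka–Łojasiewicz (KL) property, that $\nabla G$ is Lipschitz on bounded sets, and that $0<\underline L\le L_i^k\le\bar L$.*

*If the generated sequence is bounded, then $z^k$ converges to some $z^*$, and $(z^*,u^*)$ is a critical point of $F$ for every cluster point $u^*$ of $u^k$.*

**Proof** Consider a FISTA run of length $J=j^k\ge3$, and put $R=\|x_0-x_*\|$. For $J-2\le j\le J$, Lemma A.2 gives

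$$\tfrac12\underline\sigma\|x_j-x_*\|^2\le\Delta_j\le\frac{6\bar L\sqrt J}{(J-1)^2}R^2.\tag{10}$$

For large $k$ the right side is at most $\underline\sigma R^2/8$. Then $R/2\le\|x_J-x_0\|\le3R/2$, and

$$\Delta_0-\Delta_J\ge\tfrac38\underline\sigma R^2\ge\tfrac16\underline\sigma\|x_J-x_0\|^2.$$

By (3) and (10), $\partial\Psi_i^k(x_J)$ contains a vector of norm at most

$$2\bar L\sqrt J\,\|y_{J-1}-x_J\|=O(J^{-1/4})\|x_J-x_0\|.$$

A proximal gradient step of length $\ell$ in step 3 decreases $\Psi_i^k$ by at least $\underline L\ell^2/2$ and yields a subgradient of norm at most $3\bar L\ell$.

Put $F_k=F(z^k,u^k)$ and $\ell_k=\|z^k-z^{k-1}\|$. Combining the blocks with the optimality of $u^{k+1}$ and the Lipschitz continuity of $\nabla G$, we obtain $C_1,C_2>0$ such that, for large $k$,

$$F_k-F_{k+1}\ge C_1\ell_{k+1}^2,\qquad\operatorname{dist}(0,\partial F(z^k,u^k))\le C_2\ell_k.\tag{11}$$

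Thus $F_k$ has a limit $F_\infty$, and $\ell_k\to0$.

Let a subsequence converge to $(\bar z,\bar u)$. Compare $u^k$ with $\bar u$ in step 1. Compare $z_i^k$ with $\bar z_i$ using the subgradient inequality for the convex function $\Psi_i^{k-1}$ in step 2, and the definition of the proximal step in step 3. Along the subsequence this gives $\limsup g_0(u^k)\le g_0(\bar u)$ and $\limsup g_i(z_i^k)\le g_i(\bar z_i)$. Hence $F(\bar z,\bar u)=F_\infty$, and $(\bar z,\bar u)$ is critical by (11).

If $F_k=F_\infty$ for some large $k$, then $z^k$ is eventually constant. Otherwise, apply the uniformized KL property [3, Lemma 6] on the compact set of cluster points. It provides a concave increasing $\phi\ge0$ with

$$\phi'(F_k-F_\infty)\operatorname{dist}(0,\partial F(z^k,u^k))\ge1$$

for large $k$. With (11) and concavity, this gives

$$2\ell_{k+1}\le\ell_k+\frac{C_2}{C_1}\big[\phi(F_k-F_\infty)-\phi(F_{k+1}-F_\infty)\big].$$

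Summing shows that $\sum_k\ell_k<\infty$, so $z^k$ converges. □

## 4 An Explicit Example

H-NAM resets the momentum at every outer iteration, so the orbits of Section 3 do not by themselves make it fail. The following example survives these resets.

**Theorem 4.1** *Let $s,r\ge1$ and $\underline\sigma\le1$. There is a convex piecewise quadratic $\varphi:\mathbb R\to\mathbb R$ with Lipschitz derivative such that the following holds for*

$$G(z,u)=\varphi(z)+\tfrac12u^2,\qquad g_1(z)=\tfrac12z^2-\varphi(z),\qquad g_0=0.$$

*Algorithm 1, run with rule (1) and the exact Lipschitz constant, has a trajectory that is eventually constant at a non-critical point of $F=\frac12(z^2+u^2)$.*

**Proof** Choose $n\ge s+2$ such that $n+4=2^\nu$ for an integer $\nu$ and $\beta_j\ge0.9$ for $j\ge n$. Put $k_1=r(\nu+1)$ and $J=\sum_{k<k_1}j^k$. Define

$$e_i=7-2^{i+1-J}\ \ (0\le i<J),\qquad c_i=4-2^{i-n}\ \ (0\le i\le n),$$

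$$b_i=c_s-3^{i-s}\gamma/5\ \ (1\le i<s),\qquad\text{where }\gamma=c_{s-1}-c_s.$$

Let $S$ be the decreasing list

$$e_0,\dots,e_{J-1},\ c_0,\dots,c_s,\ b_1,\dots,b_{s-1},\ c_{s+1},\dots,c_n,\ 2.6,\ 0,$$

and write $c^-$ for the element following $c$. Choose $0<\varepsilon\le0.1$ smaller than half of every gap in $S$.

Let $T$ be the odd continuous function that equals $c^-$ on $[c^-+\varepsilon,c]$ for each $c\in S\setminus\{0\}$, equals $e_0$ on $[e_0+\varepsilon,\infty)$, and is affine on $[c,c+\varepsilon]$ for each $c\in S$. It is non-decreasing and maps $[-c,c]$ into $[-c^-,c^-]$. So its iterates $T^l$ vanish identically for large $l$.

Define $h$ by $h(0)=0$ and $h'=\sum_{l\ge1}T^l$. Let $L$ be the Lipschitz constant of $h'$, and put $\varphi(z)=\frac L2z^2-h(z)$. Then $\varphi$ is convex. Its derivative has Lipschitz constant exactly $L$, since $h'$ is non-decreasing and vanishes near zero. Moreover,

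$$h'(y)-h'(T(y))=T(y).$$

By (3), $T$ is the proximal gradient map of $\Psi(z)=z^2/2$ with step-size $1/L$. The test always succeeds, and $u^k=0$ for $k\ge1$.

Each gap in $S$ is at least twice the preceding one, except possibly the gaps directly below $c_0$, $c_s$ and $c_n$. Away from these three points, an iterate moving down the list therefore advances by exactly one element per step, for any momentum in $[0,1]$. In particular, $z^0=e_0$ gives $z^{k_1}=c_0$.

*A run from $c_0$.* We have $x_j=c_j$ for $j\le n$. Indeed, if $s\ge2$, then $\beta_s\ge\frac15$ puts $y_s$ in $[c_s-\gamma,c_s-\gamma/5]$, so the points $b_i$ are skipped. The next four steps are:

| $j$ | interval containing $y_j$ | $x_{j+1}$ |
|---|---|---|
| $n$ | $[2.5,\,2.55]$ | $0$ |
| $n+1$ | $[-3,\,-2.7]$ | $-2.6$ |
| $n+2$ | $[-5.4,\,-4.1]$ | $-c_0$ |
| $n+3$ | $[-5.4,\,-4.1]$ | $-c_0$ |

Now $y_{n+4}=-c_0$, and the pattern repeats with the opposite sign. The run therefore has period $2^{\nu+1}$. For $k\ge k_1$ we have $j^k\equiv s-1\pmod{2^{\nu+1}}$, so its $j^k$-th iterate is $c_{s-1}$.

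*A run from $c_{s-1}$.* Since $\beta_1=0$, we have $x_1=y_1=c_s$. This run visits $b_1,\dots,b_{s-1}$, and then $x_{s+1}=c_{s+1}$ and $x_{s+2}=c_{s+2}$. From index $s+1$ on it coincides with the run from $c_0$, so it also ends at $c_{s-1}$.

Hence $z^k=c_{s-1}>3$ for all $k>k_1$. □

Multiplying all functions by a constant gives the same trajectory for any threshold $\underline\sigma$.

## 5 Conclusion

Among $C^3$ smooth terms in dimension at least two, strong convexity of the sum justifies FISTA exactly for quadratics. For general splittings, the critical step-size is about $\sigma/L^2$, and optimal tuning gives the exponent $2/3$ in place of the classical $1/2$. The hybrid NAM scheme can keep its test if its inner step-size is reduced.

Our lower bound does not cover varying step-sizes or non-convergent momentum sequences, such as periodic restarts. We also leave open whether the finite-horizon exponent $3/2$ is optimal.

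## Appendix

### A FISTA Estimates and an Initialization Lemma

We consider two settings, and write $\|x\|_M^2=\langle Mx,x\rangle$.

- If $\varphi$ is quadratic and $h$ is convex, put $M=\nabla^2h$ and $\rho=0$.
- If $\varphi$ has type $(\alpha,\delta)$, put $M=mI$ and $\rho=\delta/m\le1$.

**Lemma A.1** *In either setting, for all $x,y$ and $y^+=T(y)$,*

$$\Psi(y^+)+\tfrac{1-\rho^2}2\|x-y^+\|_M^2+\tfrac\sigma2\|x-y^+\|^2\le\Psi(x)+\tfrac12\|x-y\|_M^2.$$

**Proof** Write the subgradient in (3) as $M(y-y^+)+e$. In the first setting $e=0$, and in the second $\|e\|\le\delta\|y-y^+\|$. In both,

$$\langle e,x-y^+\rangle\ge-\tfrac12\|y-y^+\|_M^2-\tfrac{\rho^2}2\|x-y^+\|_M^2.$$

Insert this bound and the identity

$$2\langle M(y-y^+),x-y^+\rangle=\|y-y^+\|_M^2+\|x-y^+\|_M^2-\|x-y\|_M^2$$

into the strong convexity inequality for $\Psi$ at $y^+$. □

**Lemma A.2** *In either setting, if $\rho<1$, then FISTA satisfies*

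$$\Delta_j\le\frac{2\|x_0-x_*\|_M^2}{(j+1)^2(1-\rho^2)^{j-1}}\qquad(j\ge1).$$

*In particular, the bound in Theorem 3.1(b) holds for quadratic $\varphi$ and $\eta\le1/L$. For any pair in $\mathcal P(L,\sigma)$, $J\ge2$ and $\eta=1/(L\sqrt J)$,*

$$\Delta_j\le\frac{6L\sqrt J\,\|x_0-x_*\|^2}{(j+1)^2}\qquad(1\le j\le J).$$

**Proof** For $j\ge1$, put

$$v_j=t_{j-1}x_j-(t_{j-1}-1)x_{j-1}-x_*,\qquad E_j=t_{j-1}^2\Delta_j+\tfrac{1-\rho^2}2\|v_j\|_M^2.$$

Lemma A.1 with $x=x_*$ and $y=x_0$ gives $E_1\le\frac12\|x_0-x_*\|_M^2$.

For $j\ge1$, take $x=(1-1/t_j)x_j+x_*/t_j$. Then $t_j(x_{j+1}-x)=v_{j+1}$ and $t_j(y_j-x)=v_j$. Lemma A.1, convexity of $\Psi$ and $t_j^2-t_j=t_{j-1}^2$ give

$$E_{j+1}\le t_{j-1}^2\Delta_j+\tfrac12\|v_j\|_M^2\le\frac{E_j}{1-\rho^2}.$$

This proves the first bound. In the quadratic case, $M\preceq(2/\eta)I$. For the last claim use the type $(0,L)$, for which $\rho^2=1/J$, and note that $(1-1/J)^{-(J-1)}<3$. □

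The next lemma shows that, at the cost of one dimension, finitely many initial iterates can be prescribed freely.

**Lemma A.3** *Let $\varphi_0$ have type $(\alpha,\delta)$, and let $\Psi_0:\mathbb R^n\to\mathbb R$ be $\sigma$-strongly convex with minimizer $p_*$. Let $(p_j)_{j\ge0}$ be bounded and satisfy the recursion in (2) for these functions for all $j\ge K\ge1$.*

*Then there are $\varphi$ of the same type and a $\sigma$-strongly convex $\Psi$ on $\mathbb R^{n+1}$, with minimizer $(p_*,0)$, such that some trajectory of (2) has first component $p_j$ for every $j\ge0$.*

**Proof** Set $\varphi(p,t)=\varphi_0(p)+\frac\alpha2t^2$ and $\Psi_1(p,t)=\Psi_0(p)+\frac\lambda2t^2$, where $\lambda>\max\{\sigma,2m\}$. With $q=m/(m+\lambda)<\frac13$, define

$$\xi_{-1}=\xi_0=1,\qquad\xi_{j+1}=q\big(\xi_j+\beta_j(\xi_j-\xi_{j-1})\big).$$

Then $\xi_j\to0$, since $|\xi_{j+1}|\le3q\max\{|\xi_j|,|\xi_{j-1}|\}$. Also, $\xi_j$ is a polynomial in $q$ of degree exactly $j$. Avoiding countably many $\lambda$, we may assume that the $\xi_j$, $j\ge0$, are distinct and non-zero. Each of $\xi_1,\dots,\xi_K$ then has positive distance from the set consisting of zero and all the other terms.

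Put $x_j=(p_j,R\xi_j)$, define $y_j$ by (2), and let $w_j=\nabla h(y_{j-1})-\nabla h(x_j)$. The last component of $w_j$ is $\lambda R\xi_j$, and the others do not depend on $R$. For $j>K$ we have $w_j\in\partial\Psi_1(x_j)$. For $1\le j\le K$, let

$$Q_j(x)=\Psi_1(x_j)+\langle w_j,x-x_j\rangle+\tfrac\sigma2\|x-x_j\|^2.$$

Uniformly for $p$ in a bounded set and $\xi\in\mathbb R$,

$$(\Psi_1-Q_j)(p,R\xi)=\tfrac{\lambda-\sigma}2R^2(\xi-\xi_j)^2+O(1).$$

For large $R$, the function $\Psi=\max\{\Psi_1,Q_1,\dots,Q_K\}$ therefore agrees with $\Psi_1$ at $(p_*,0)$ and at every $x_j$. So $(p_*,0)$ is its minimizer, and $w_j\in\partial\Psi(x_j)$ for all $j\ge1$. The claim follows from (3). □

### B Proof of Proposition 3.1

We deform a circle until the subgradients required by (3) have zero circulation along it. They can then be integrated to function values.

*Step 1: reduction to a plane.* We have $\nabla^2h(0)\succ0$ and $D^3h(0)\ne0$. Hence there is a linear map $E:\mathbb R^2\to\mathbb R^n$ with $E^T\nabla^2h(0)E=I$ for which the cubic form

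$$C(v)=D^3h(0)[Ev,Ev,Ev]$$

is not identically zero. For $\lambda>0$, let $H(\xi)=\lambda^{-2}h(\lambda E\xi)$. As $\lambda\to0$, uniformly on bounded sets,

$$\nabla^2H\to I,\qquad D^3H\to0,\qquad\lambda^{-1}D^3H(\xi)[v,v,v]\to C(v).\tag{12}$$

It suffices to construct the family for $H$ in place of $h$. Indeed, the map $\xi\mapsto\lambda E\xi$ multiplies every inner product in (4) by $\lambda^2$, and we may multiply the values $f_l$ by the same factor.

*Step 2: a family of curves.* Let $\gamma_0(t)=(\cos t,\sin t)$. The function $\nabla C(\dot\gamma_0(t))$ is not constant. Otherwise $\nabla C(v)=\|v\|^2b$ for some vector $b$, and symmetry of the Hessian $2bv^T$ for all $v$ would force $b=0$.

Let $\nu$ be a periodic primitive of $\nabla C(\dot\gamma_0)$ minus its mean. Put

$$\gamma_a=\gamma_0+a\nu,\qquad I(a)=\int_0^{2\pi}C(\dot\gamma_a)\,dt.$$

Since $C$ is odd, $I(0)=0$. Moreover, $I'(0)=\int_0^{2\pi}\|\dot\nu\|^2dt>0$. Fix $a_0>0$ so small that $I(-a_0)<0<I(a_0)$ and $\|\gamma_a-\gamma_0\|_{C^3}\le1/200$ for $|a|\le a_0$. Here a $C^q$ norm is the largest supremum norm of the derivatives of orders $0,\dots,q$.

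*Step 3: zero circulation.* Let $S_a^0=-\nabla^2H(\gamma_a)\ddot\gamma_a$. The derivative of $\langle\nabla^2H(\gamma_a)\dot\gamma_a,\dot\gamma_a\rangle$ integrates to zero over a period. Hence, as $\lambda\to0$,

$$\int_0^{2\pi}\langle S_a^0,\dot\gamma_a\rangle\,dt=\frac12\int_0^{2\pi}D^3H(\gamma_a)[\dot\gamma_a,\dot\gamma_a,\dot\gamma_a]\,dt=\frac\lambda2\big(I(a)+o(1)\big).$$

By (12), $S_a^0\to-\ddot\gamma_a$ in $C^1$, uniformly for $|a|\le a_0$. Note also that $-\ddot\gamma_0=\gamma_0$. Fix $\lambda$ so small that the integral has opposite signs at $a=\pm a_0$ and $\|S_a^0-\gamma_0\|_{C^1}\le1/150$ for $|a|\le a_0$.

For $\omega=2\pi/N$, define

$$A(t)=\omega^{-2}\big(2\gamma_a(t-\omega)-\gamma_a(t-2\omega)-\gamma_a(t)\big),$$

$$S_a=\omega^{-2}\big(\nabla H(\gamma_a+\omega^2A)-\nabla H(\gamma_a)\big)=\int_0^1\nabla^2H(\gamma_a+\theta\omega^2A)A\,d\theta.$$

As $N\to\infty$, $A\to-\ddot\gamma_a$ in $C^1$. Since $H\in C^3$, it follows that $S_a\to S_a^0$ in $C^1$, uniformly in $a$. For large $N$, the intermediate value theorem gives $a\in(-a_0,a_0)$ such that $S=S_a$ and $\gamma=\gamma_a$ satisfy

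$$\int_0^{2\pi}\langle S,\dot\gamma\rangle\,dt=0,\qquad\|S-\gamma_0\|_{C^1}\le0.01,\qquad\|\gamma-\gamma_0\|_{C^1}\le0.01.\tag{13}$$

*Step 4: strictness.* By (13), the function $f(t)=\frac12+\int_0^t\langle S,\dot\gamma\rangle$ is $2\pi$-periodic. Also, $\langle\dot S(t_1),\dot\gamma(t_2)\rangle$ differs from $\cos(t_2-t_1)$ by at most $0.03$. For $0<|t'-t|\le\pi$, we obtain

$$\begin{aligned}f(t')-f(t)-\langle S(t),\gamma(t')-\gamma(t)\rangle&=\int_t^{t'}\!\!\int_t^{t_2}\langle\dot S(t_1),\dot\gamma(t_2)\rangle\,dt_1\,dt_2\\&\ge1-\cos(t'-t)-0.015(t'-t)^2>0,\end{aligned}$$

where we used $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$. Exchanging $t$ and $t'$ and adding shows that $\gamma(t)\ne\gamma(t')$.

Similarly, $|f-\frac12|\le0.06\pi<0.2$ and $\langle S,\gamma\rangle\ge0.97$. Thus $0<f<\langle S,\gamma\rangle$, which gives both inequalities involving $(0,0,0)$.

Take $c_l=\gamma(l\omega)$ and $f_l=\omega^2f(l\omega)$. Then $w_l=\omega^2S(l\omega)$, and the family is $0$-strict. □

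### C Proof of Proposition 3.2

Identify $\mathbb R^2$ with $\mathbb C$. Put $\zeta=\exp(2\pi\mathrm i/N)$, $c_l=\zeta^l$ and $d=1-\bar\zeta$, so that $|d|=D$. The extrapolated points of this polygon are

$$\hat y_l=c_{l-1}+\beta(c_{l-1}-c_{l-2})=(1+a)\zeta^l,\qquad a=-d(1-\beta\bar\zeta),\qquad|a|=bD.$$

Let $e=(1-\beta+\beta D^2)d$. The identity $\bar\zeta d=D^2+(1-D^2)d$ gives $a+e=\beta D^2$. By (8), $m|e|\le\delta|a|$.

We seek a function $\chi$ with $\delta$-Lipschitz gradient that vanishes at all $c_l$ and $\hat y_l$ and satisfies

$$\nabla\chi(c_l)=\tfrac m2e\zeta^l,\qquad\nabla\chi(\hat y_l)=-\tfrac m2e\zeta^l.\tag{14}$$

We use the interpolation theorem of [10]: finitely many points $x_i$, gradients $v_i$ and values $f_i$ come from a convex function with $\Lambda$-Lipschitz gradient if and only if

$$f_l\ge f_i+\langle v_i,x_l-x_i\rangle+\tfrac1{2\Lambda}\|v_l-v_i\|^2\quad\text{for all }i,l.$$

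Apply it to $\chi+\frac\delta2\|\cdot\|^2$ with $\Lambda=2\delta$. It shows that $\chi$ exists if any two of our points $x,x'$, with gradients $v,v'$ prescribed by (14), satisfy

$$2\delta\,|\langle v+v',x-x'\rangle|+|v-v'|^2\le\delta^2|x-x'|^2.\tag{15}$$

For the pair $c_l,\hat y_l$ we have $v+v'=0$, and (15) reduces to $m|e|\le\delta|a|$.

Every other pair is at distance $\ell\ge D-|a|\ge2|a|$. Here we use $b\le\frac13$, and also $|1+a|\ge1$, which holds because $\hat y_l$ lies on the extension of a chord of the unit circle. Put $t=|v+v'|/\delta\le|a|$. By the parallelogram law, the left side of (15) is at most

$$\delta^2(2t\ell+|a|^2-t^2)\le2\delta^2|a|\ell\le\delta^2\ell^2.$$

So $\chi$ exists. For $\varphi_0=\frac\alpha2|\cdot|^2+\chi$, we obtain

$$\nabla h(\hat y_l)-\nabla h(c_l)=m(a+e)\zeta^l=\sigma'c_l,\qquad\sigma':=m\beta D^2>\sigma.$$

The triples $(c_l,\sigma'c_l,\sigma'/2)$ and $(0,0,0)$ are sampled from $\frac{\sigma'}2|\cdot|^2$, so they form a $\sigma$-strict family. Thicken the triples at the $c_l$ and define $\Psi_0$ by (5). Its minimizer is zero, and $\sigma'c_l$ is interior to $\partial\Psi_0(c_l)$.

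Since $\beta_j\to\beta$, relation (3) shows that $p_j=\zeta^j$ satisfies the recursion in (2) for all large $j$. Lemma A.3 now gives the required trajectory in $\mathbb R^3$. □
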